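# Identifying the Cross-Sectional Distribution of Fund Skill When Size Responds to Returns

Claude

*Autonomous unpublished manuscript*

JEL Classification: C14, C33, C58, G11, G23.
Keywords: Mutual fund skill, capacity constraints, random coefficients, feedback, partial identification

## ABSTRACT

We determine what returns and sizes reveal about the joint distribution of first-dollar alphas and size coefficients. Funds are observed in continuous time. Flows, volatility, and exit follow unknown rules that may depend on the past, but not directly on skill. If alpha is linear in $L$ predictors that obey no quadratic relation, histories of any length identify the entire coefficient distribution up to at most $L$ real numbers. This bound is attained. When size is the only predictor and is never locally constant, the identified set is a point or a segment, and it is a point if flows are noisy or gradual. In a Berk-Green equilibrium with a constant fee and an uncertain break-even size, it is a segment that we find exactly. The distribution among funds whose net alpha is not identically zero is identified, but their proportion can be anything from 0 to 100%, however many funds and years are observed.

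## I Introduction

Since Berk and Green (2004), capacity constraints have been central to the study of mutual funds. They explain how managers can be skilled while investors earn no abnormal return. Early tests estimate one size coefficient for all funds (e.g., Chen et al. (2004), Pastor, Stambaugh, and Taylor (2015)). Barras, Gagliardini, and Scaillet (2018, 2022; BGS hereafter) let each fund have its own first-dollar alpha $a$ and size coefficient $b$, and estimate the distribution of both. Their 2018 paper reports that 86.1% of funds face capacity constraints.

The asymptotic theory of BGS requires size to keep varying, so that each regression converges at the usual rate. In the model that gives $a$ and $b$ their meaning, however, size moves because investors learn from the very returns used in the regression. This raises a prior question. When size responds to returns, do the data determine the skill distribution at all?

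We answer this question in a continuous-time version of the BGS regression. The skill distribution is unrestricted. Flows, volatility, and exit can depend in unknown ways on the fund's history and on outside noise. The main restriction is that skill affects them only through returns. We obtain three results.

First, feedback can hide very little. Suppose that alpha is linear in $L$ predictors that obey no quadratic relation (Assumption 1). Then the distributions consistent with the data form a convex set of dimension at most $L$, however short the histories. The bound is attained for every $L$, and it can fail without Assumption 1. If size is the only predictor and is never locally constant, at most one number is missing. Nothing is missing unless size follows the Berk-Green formula for some signed prior.

Second, in the Berk-Green equilibrium one number is missing, and it is the one that BGS report. With a constant fee and an uncertain break-even size, the data identify the distribution of $(a,b)$ among funds whose net alpha is not identically zero. They contain no information on the proportion of such funds. The remaining funds earn their fee at every size and face no capacity constraint. Imposing rational expectations does not help.

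Third, fund-level regressions give no warning of this failure. Consider this equilibrium with constant volatility, no exit, and a compactly supported skill density among constrained funds. As the history length $T$ grows, the estimates of almost every fund converge, and the $t$-statistic for capacity constraints grows like $\sqrt{\log T}$. This also holds for funds that have no constraint.

These results add to two strands of econometric work. BGS, Okui and Yanagi (2020), and Jochmans and Weidner (2024) correct the distribution of noisy estimates in long panels. For short panels, Arellano and Bonhomme (2012) identify coefficient distributions under strict exogeneity. With feedback, Chamberlain (2022) shows that identification can fail, and Lee (2026) derives bounds through infinite-dimensional linear programs. Tang and Yu (2026) obtain point identification in a dynamic model from the full distribution of outcomes. Bonhomme (2026) surveys the area. These models are in discrete time and are not nested with ours. To our knowledge, no earlier result bounds the dimension of the identified set over a general class of unknown feedback rules, or finds that set in the Berk-Green equilibrium.

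Several ingredients are known. Berk and Green (2004) and Reuter and Zitzewitz (2021) stress that size does not predict performance in equilibrium. Our proof that the equilibrium hides *at least* one number combines this point with the likelihood formula of Kailath (1969). The main work is to show that nothing else is hidden. Feller (1943) observed that heterogeneity can mimic dependence on the past, and McLennan (1984) studied actions that make two hypotheses indistinguishable. The $\log T$ rate, and an example of inconsistent least squares, appear for stochastic approximation designs in Lai and Robbins (1981); see Chen and Hu (1998) for a Bayesian design. Kaji, Kandori, and Yamamoto (2026) ask whether a decision maker learns his own coefficients, whereas we ask what an observer learns from a whole population.

Section II presents the model, the results, and four extensions. Section III concludes. All proofs are in the appendix.

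## II The Identification of the Skill Distribution

### A The Model

#### A.1 The Skill Measures

We follow a fund from date 0 to an exit date $\tau\in(0,T]$. Its cumulative benchmark-adjusted gross return satisfies

$$dR_t=(a-bq_t)\,dt+\sigma_t\,dW_t, \tag{1}$$

where $q_t$ is size and $W$ is a Brownian motion. With this sign convention, the fund faces capacity constraints if $b>0$. Factor loadings and volatility can be read from quadratic covariations, so we treat them as observed.

BGS also allow for several predictors of alpha. We therefore consider the more general equation

$$dR_t=\gamma'x_t\,dt+\sigma_t\,dW_t,\qquad x_t=(1,z_{1,t},\dots,z_{L,t})'. \tag{2}$$

Equation (1) is the case $L=1$, $\gamma=(a,b)'$, and $x_t=(1,-q_t)'$.

The observed history is a right-continuous filtration $(\mathcal F_t)$. The processes $R$, $x$, and $\sigma>0$ are adapted and continuous, and $\tau$ is a stopping time. The vector $\gamma$ is drawn from an arbitrary distribution $\mu$ on $\mathbb R^{L+1}$. The analysis is conditional on characteristics observed at launch, such as the fee and the initial size, so $\mu$ may depend on them freely.

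#### A.2 Flows, Volatility, and Exit

Define

$$S_t=\int_0^{t\wedge\tau}\frac{x_s}{\sigma_s^2}\,dR_s,\qquad Q_t=\int_0^{t\wedge\tau}\frac{x_sx_s'}{\sigma_s^2}\,ds,\qquad \ell_t(\gamma)=\exp\Big(\gamma'S_t-\tfrac12\gamma'Q_t\gamma\Big). \tag{3}$$

We assume throughout that $Q_t$ is positive definite for $t>0$. The weighted least-squares estimate is then $\hat\gamma_t=Q_t^{-1}S_t$.

A *mechanism* is a law $P_0$ for the data of a fund with $\gamma=0$. We require only that, under $P_0$, $R$ is a local martingale with $d\langle R\rangle_t=\sigma_t^2dt$ and each $\ell(\gamma)$ is a martingale. The last property holds, for instance, if $x/\sigma$ is bounded.

The data of a fund with coefficients $\gamma$ have law $P_\gamma=\ell_T(\gamma)\cdot P_0$. By Girsanov's theorem, this adds the drift in Equation (2) and leaves unchanged the way other variables respond to the past. It formalizes the restriction that skill acts only through returns, known in the panel literature as homogeneous feedback. It allows for performance chasing, liquidity flows, risk shifting, and liquidation after poor returns.

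#### A.3 Formal Definition of the Identified Set

For a finite signed measure $\nu$, let

$$\Lambda_\nu(S,Q)=\int\exp\Big(\gamma'S-\tfrac12\gamma'Q\gamma\Big)\,\nu(d\gamma). \tag{4}$$

A randomly drawn fund has data law $P=\Lambda_\mu(S_T,Q_T)\cdot P_0$. An econometrician with unlimited funds knows $P$, but is given neither $\mu$ nor $P_0$. The *identified set* $\mathcal I$ consists of all distributions of $\gamma$ that generate $P$ when combined with some mechanism.

### B The Size of the Identified Set

#### B.1 Several Predictors

Below, "interval" means a subinterval of $(0,\tau)$ of positive length.

**Assumption 1 (no quadratic relation).** *Let $G$ be any adapted, continuous, symmetric matrix process of finite variation. Almost surely, if $x_t'G_tx_t=0$ throughout an interval, then $G_t=0$ on that interval.*

This holds if the predictors form an Itô process with a nonsingular instantaneous covariance matrix. It can also hold when all predictors are functions of past returns. The appendix verifies both statements.

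**Proposition II.1** *(i) Under Assumption 1, there are $k\le L$ signed measures $\nu_1,\dots,\nu_k$ such that $\mathcal I$ consists exactly of the probability distributions of the form*

$$\mu+\lambda_1\nu_1+\dots+\lambda_k\nu_k,\qquad \lambda\in\mathbb R^k. \tag{5}$$

*(ii) For every $L\ge1$, there is an economy that satisfies Assumption 1 and in which $\mathcal I$ has dimension $L$.*

*(iii) There is an economy with $L=2$ in which the regressors are linearly independent on every interval, but $\mathcal I$ has dimension at least 3.*

Proof. See the appendix. ■

Proposition II.1 reduces an infinite-dimensional ambiguity to at most $L$ numbers. It needs no stationarity, no minimum history, and no moment or smoothness condition on $\mu$.

The intuition is as follows. Two distributions are confounded only if the difference between their likelihoods stays at zero. This difference is a martingale, so its exposure to return shocks must vanish. That places one linear restriction on $x_t$ at each date, and $L$ predictors can satisfy at most $L$ independent restrictions. The difficulty is to show that further pairs of distributions cannot share the same restrictions. Part (iii) shows that they sometimes can. Under Assumption 1, the heat equations satisfied by $\Lambda_\nu$ rule this out.

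#### B.2 Size as the Only Predictor

In Equation (1), a weaker assumption suffices, and we can describe the flows that defeat identification.

**Proposition II.2** *Suppose that, almost surely, size is not constant on any interval. Then $\mathcal I$ is a point or a segment. If it is a segment, let $\nu$ be the difference between two distinct members. Almost surely, on a dense open set of dates in $(0,\tau)$,*

$$q_t=\frac{\int a\,\ell_t\,d\nu}{\int b\,\ell_t\,d\nu}\qquad\text{and}\qquad dq_t=\kappa_t\,(dR_t-\eta_t\,dt), \tag{6}$$

*where $\kappa$ and $\eta$ are continuous and $\kappa_t\neq0$.*

*In particular, $\mu$ is point identified if, with positive probability, there is an interval on which either (i) size has finite variation, or (ii) $(R,q)$ is an Itô process with a nonsingular instantaneous covariance matrix.*

Proof. See the appendix. ■

Any spell of gradual adjustment identifies the whole distribution. So does any spell of flow noise unrelated to skill, however small. Identification can fail only if size reacts instantly to returns, through the formula in Equation (6). As we show next, rational investors use exactly this formula.

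### C The Berk-Green Equilibrium

#### C.1 The Identified Set

Let the fee be $f(q)=a_0-b_0q$, and write $\gamma_0=(a_0,b_0)'$. A constant fee $f$ corresponds to $\gamma_0=(f,0)'$. A fund with $\gamma=\gamma_0$ has a zero net alpha at every size. We call the economy an *equilibrium* if competition among investors removes the expected net alpha:

$$\alpha_t^n\equiv E[a-bq_t\mid\mathcal F_t]-f(q_t)=0,\qquad 0<t<\tau. \tag{7}$$

Let $\delta_{\gamma_0}$ be the point mass at $\gamma_0$, and let $\mu_+$ be the distribution of $\gamma$ given $\gamma\ne\gamma_0$. If $\sigma$ is constant and $\mu_+$ has compact support in $\{a>a_0,\ b>b_0\}$, an equilibrium exists, with size

$$q_t=\frac{\int(a-a_0)\,\ell_t\,d\mu_+}{\int(b-b_0)\,\ell_t\,d\mu_+}. \tag{8}$$

The next result covers this equilibrium and any other.

**Proposition II.3** *The set $\mathcal I$ contains $\delta_{\gamma_0}$ if and only if Equation (7) holds. If it holds and $\mu$ is not concentrated on a line through $\gamma_0$, then for every $T$ and every exit rule,*

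$$\mathcal I=\big\{(1-\lambda)\,\delta_{\gamma_0}+\lambda\,\mu_+:\ 0\le\lambda\le1\big\}. \tag{9}$$

*Each member of $\mathcal I$, combined with the true mechanism, is itself an equilibrium.*

Proof. See the appendix. ■

The condition on $\mu$ says that the break-even size $(a-a_0)/(b-b_0)$ is uncertain. The proposition has three implications.

First, suppose that the fee is constant and $b>0$ under $\mu_+$. Then $\lambda$ is the proportion of funds with capacity constraints, and its identified set is $[0,1]$. No test of its value has power above its size. An industry in which 1% of funds are constrained generates the same data as one in which 86.1% are, and investors hold correct beliefs in both.

Second, the failure is not specific to constant fees. Suppose that $b>0$ is known, $a>0$ is uncertain, and the manager maximizes the expected value added, as in Scheme I of BGS. Size is then $q_t=E[a\mid\mathcal F_t]/(2b)$ and the fee is $bq_t$, so $\gamma_0=(0,-b)'$. The same data are generated by funds with a zero first-dollar alpha and *increasing* returns to scale. That alternative satisfies Equation (7), although the fee is no longer optimal for its managers.

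Third, one outside number removes the ambiguity. If the mean $\bar b_+$ of $b$ under $\mu_+$ exists and differs from $b_0$, then

$$\lambda=\frac{E[b]-b_0}{\bar b_+-b_0}. \tag{10}$$

An experiment that reveals only the population average of $b$ therefore identifies the entire joint distribution of skill.

#### C.2 What Fund-Level Regressions Estimate

One might expect a long history to reveal whether a given fund is constrained. To see why it does not, let $\bar q_T$ be the fund's average size, and define

$$J_T=\int_0^T(q_t-\bar q_T)^2dt,\qquad t_T=\frac{\sqrt{J_T}\,(\hat b_T-b_0)}{\sigma}.$$

Thus $t_T$ is the usual $t$-statistic for the hypothesis $b=b_0$.

**Proposition II.4** *Suppose that $\sigma$ is constant, there is no exit, and size follows Equation (8), where $\mu_+$ has a density with compact support in $\{a>a_0,\ b>b_0\}$. Consider a fund with $\gamma=\gamma_0$, or a fund drawn from any distribution in Equation (9). As $T\to\infty$, $\hat\gamma_T$ converges almost surely to a random vector $\tilde\gamma=(\tilde a,\tilde b)'$ with distribution $\mu_+$. Moreover,*

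$$\frac{t_T}{\sqrt{\log T}}\to1\quad\text{almost surely},\qquad \sqrt{\log T}\;\frac{\hat b_T-\tilde b}{\tilde b-b_0}\Rightarrow N(0,1). \tag{11}$$

*If $\gamma$ is drawn from $\mu_+$, then $\tilde\gamma=\gamma$ almost surely.*

Proof. See the appendix. ■

With a constant fee, the regression is consistent for constrained funds. It assigns to each unconstrained fund a fictitious pair of coefficients drawn from the same distribution. The cross-section of estimates therefore converges to $\mu_+$, and the proportion of significant size coefficients tends to 100%, whatever the value of $\lambda$.

The usual variance estimate $Q_T^{-1}$ tends to zero, so an error-in-variable adjustment that vanishes with it leaves this limit unchanged. This does not contradict the propositions of BGS. They require a nonsingular limit for $Q_T/T$, which fails here because $J_T$ is of order $\log T$.

### D Extensions

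#### D.1 Characteristics Observed at Launch

Proposition II.3 applies separately to each value $c$ of the launch characteristics, so $\lambda$ can be any measurable function of $c$ with values in $[0,1]$. Suppose that fees are constant over time and that constrained funds with characteristics $c$ share a coefficient $b(c)>0$. The identified set for the distribution of $b$ then consists of all laws on $[0,\infty)$ whose restriction to $(0,\infty)$ is bounded above by the law of $b(c)$. To obtain any of them, take $\lambda(c)$ to be the ratio of the two measures at $b(c)$. In this case, the data give only an upper envelope for the distribution of positive size coefficients.

#### D.2 Unrestricted Feedback and Monthly Data

Chamberlain (2022) and Lee (2026) allow feedback to depend directly on the coefficients. The next result relates our findings to that setting.

**Proposition II.5** *(i) Suppose that $\sigma$ is constant, $\tau=T$, the data are $(R,x)$, and under $P$ the process $x$ is a bounded nonanticipating function of the path of $R$. Impose only Equation (2), with $W$ a Brownian motion in a filtration that contains the data and, from date 0, $\gamma$. The distributions of $\gamma$ consistent with $P$ are still exactly those in $\mathcal I$.*

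*(ii) In discrete time, suppose that $r_{t+1}=a-bq_t+\varepsilon_{t+1}$, with $E[\varepsilon_{t+1}\mid\gamma,\mathcal F_t]=0$ and $E[r_{t+1}\mid\mathcal F_t]=f(q_t)$. For every $\lambda\in[0,1]$, the same data satisfy the same conditions with coefficient distribution $(1-\lambda)\delta_{\gamma_0}+\lambda\mu$.*

Proof. See the appendix. ■

By part (i), the segment for the equilibrium in Equation (8) without exit remains exact under unrestricted feedback. By part (ii), the failure of identification persists with monthly data and privately informed investors. We do not claim that the segment is the whole identified set in that case.

#### D.3 Economies Near Equilibrium

For any economy, define $\mathcal S=E\int_0^\tau(\alpha_t^n/\sigma_t)^2dt$. This is the cumulative squared information ratio that a fund leaves to investors.

**Proposition II.6** *With $n$ independent funds, a test of the hypothesis $\mu=\delta_{\gamma_0}$ that has level $p$ for every mechanism rejects with probability at most $p+\frac12\sqrt{n\mathcal S}$.*

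Proof. See the appendix. ■

With a constant fee, the hypothesis describes an industry without capacity constraints. Evidence against it is thus limited by the abnormal performance that investors fail to compete away.

#### D.4 Estimation

The estimator of Kiefer and Wolfowitz (1956) makes the positive results usable. It needs only the pair $(S_{i,T},Q_{i,T})$ of each fund $i$, and no model of flows or exit.

**Proposition II.7** *Suppose that funds are independent draws from $P$, that $\mu$ is supported in a known compact set $\Gamma$, and that $E[\|S_T\|+\|Q_T\|]<\infty$. Let $\hat\mu_n$ maximize $\sum_{i\le n}\log\Lambda_{\mu'}(S_{i,T},Q_{i,T})$ over distributions $\mu'$ on $\Gamma$. For fixed $T$, almost surely every weak limit point of $\hat\mu_n$ lies in $\mathcal I$.*

Proof. See the appendix. ■

## III Conclusion

When skill affects flows only through continuously observed returns, and Assumption 1 holds, each predictor of alpha hides at most one dimension of the skill distribution. With size as the only predictor, noisy or gradual flows hide nothing. In the Berk-Green equilibrium with a constant fee, flows hide exactly the proportion of funds whose net alpha is zero at every size.

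These results do not show that existing estimates are wrong, because actual flows may be far from Equation (8). They show that information about this proportion in returns and sizes must come from departures from the equilibrium. We leave open the rate of estimation away from equilibrium, and the exact identified set when flows carry private information about skill.

## References

[1] Arellano, M., and S. Bonhomme, 2012, Identifying Distributional Characteristics in Random Coefficients Panel Data Models, Review of Economic Studies 79, 987-1020.

[2] Barras, L., P. Gagliardini, and O. Scaillet, 2018, The Cross-Sectional Distribution of Fund Skill Measures, Working Paper.

[3] Barras, L., P. Gagliardini, and O. Scaillet, 2022, Skill, Scale, and Value Creation in the Mutual Fund Industry, Journal of Finance 77, 601-638.

[4] Berk, J. B., and R. C. Green, 2004, Mutual Fund Flows and Performance in Rational Markets, Journal of Political Economy 112, 1269-1295.

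[5] Bonhomme, S., 2026, Back to Feedback: Dynamics and Heterogeneity in Panel Data, arXiv:2512.17576.

[6] Chamberlain, G., 2022, Feedback in Panel Data Models, Journal of Econometrics 226, 4-20.

[7] Chen, J., H. Hong, M. Huang, and J. D. Kubik, 2004, Does Fund Size Erode Mutual Fund Performance? The Role of Liquidity and Organization, American Economic Review 94, 1276-1302.

[8] Chen, K., and I. Hu, 1998, On Consistency of Bayes Estimates in a Certainty Equivalence Adaptive System, IEEE Transactions on Automatic Control 43, 943-947.

[9] Feller, W., 1943, On a General Class of "Contagious" Distributions, Annals of Mathematical Statistics 14, 389-400.

[10] Jochmans, K., and M. Weidner, 2024, Inference on a Distribution from Noisy Draws, Econometric Theory 40 (arXiv:1803.04991).

[11] Kailath, T., 1969, A General Likelihood-Ratio Formula for Random Signals in Gaussian Noise, IEEE Transactions on Information Theory 15, 350-361.

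[12] Kaji, T., M. Kandori, and Y. Yamamoto, 2026, Persistent Misperception with Correctly Specified Models, Parts I and II, arXiv:2611.39026 and arXiv:2611.39027.

[13] Kiefer, J., and J. Wolfowitz, 1956, Consistency of the Maximum Likelihood Estimator in the Presence of Infinitely Many Incidental Parameters, Annals of Mathematical Statistics 27, 887-906.

[14] Lai, T. L., and H. Robbins, 1981, Consistency and Asymptotic Efficiency of Slope Estimates in Stochastic Approximation Schemes, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 56, 329-360.

[15] Lee, W., 2026, Identification and Estimation of Dynamic Random Coefficient Models, arXiv:2505.01600.

[16] McLennan, A., 1984, Price Dispersion and Incomplete Learning in the Long Run, Journal of Economic Dynamics and Control 7, 331-347.

[17] Okui, R., and T. Yanagi, 2020, Kernel Estimation for Panel Data with Heterogeneous Dynamics, Econometrics Journal 23 (arXiv:1802.08825).

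[18] Pastor, L., R. F. Stambaugh, and L. A. Taylor, 2015, Scale and Skill in Active Management, Journal of Financial Economics 116, 23-45.

[19] Reuter, J., and E. Zitzewitz, 2021, How Much Does Size Erode Mutual Fund Performance? A Regression Discontinuity Approach, Review of Finance 25, 1395-1432.

[20] Tang, X., and P. Yu, 2026, Estimation of Random-Coefficient Dynamic Panel Data Models with a Fixed T, arXiv:2608.23988.

## IV Appendix

### A.1 Preliminaries

Let $\mathcal O$ be the set of pairs $(S,Q)$ with $Q$ positive definite, and let $Y_t=(S_t,Q_t)$. The symbols $\nabla$ and $\partial_i$ denote derivatives in $S$. The gradient in $Q$ is the symmetric matrix $\nabla_Q$. Let $\mathcal H$ be the linear span of the functions $\Lambda_\nu$ and all their $S$-derivatives.

Each $\Psi\in\mathcal H$ is real analytic on $\mathcal O$, because the integrands are locally uniformly bounded for complex $(S,Q)$ with $\operatorname{Re}Q$ positive definite. Differentiation under the integral gives the heat equations

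$$\nabla_Q\Psi=-\tfrac12\nabla^2\Psi. \tag{12}$$

If $\Psi\ne0$, uniqueness of Laplace transforms shows that $\Psi(\cdot,Q)$ is a nonzero entire function for every $Q$. Hence, at every point of $\mathcal O$, some $S$-derivative of $\Psi$ of order zero or more is nonzero.

Since $\langle S\rangle=Q$, Itô's formula and Equation (12) give

$$d\Psi(Y_t)=\nabla\Psi(Y_t)'dS_t=\sigma_t^{-2}\,x_t'\nabla\Psi(Y_t)\,dR_t,\qquad 0<t<\tau. \tag{13}$$

We often use the following standard fact. Almost surely, on any interval where a continuous semimartingale is constant, so are its quadratic variation, its martingale part, and its finite-variation part. In particular, for each $\Psi\in\mathcal H$, almost surely,

$$\Psi(Y_t)=0\text{ on an interval}\quad\Longrightarrow\quad x_t'\nabla\Psi(Y_t)=0\text{ on that interval}. \tag{14}$$

When we apply Itô's formula or Assumption 1 to a locally defined function, we first extend it with a smooth cutoff. Countably many neighborhoods always suffice.

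*A sufficient condition for Assumption 1.* Write $x'Gx=g+2h'z+z'Hz$. Suppose that this expression vanishes on an interval where $z$ is an Itô process with nonsingular covariance. Its quadratic variation gives $h+Hz=0$ there. The quadratic variation of $h+Hz$ then gives $H=0$. Hence $h=0$ and $g=0$.

Let $\mathcal K$ be the linear space of finite signed measures $\nu$ such that, almost surely, $\Lambda_\nu(Y_t)=0$ for all $0<t\le\tau$.

**Lemma IV.1** *A probability distribution $\mu'$ belongs to $\mathcal I$ if and only if $\mu'-\mu\in\mathcal K$.*

*Proof.* If $\mu'-\mu\in\mathcal K$, then $(\mu',P_0)$ generates $P$.

Conversely, suppose that $(\mu',P_0')$ generates $P$. The laws $P$, $P_0$, and $P_0'$ are equivalent. By Fubini's theorem, the density of $P$ on $\mathcal F_t$ is $\Lambda_\mu(Y_t)$ with respect to $P_0$, and $\Lambda_{\mu'}(Y_t)$ with respect to $P_0'$. The density process of $P_0'$ with respect to $P_0$ is therefore $D_t=\Lambda_\mu(Y_t)/\Lambda_{\mu'}(Y_t)$.

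On $[\epsilon,T]$, $D$ is a $P_0$-martingale and a smooth function of $Y$, so its increments are stochastic integrals with respect to $S$. Since $S$ is a local martingale under both mechanisms, Girsanov's theorem gives $\langle D,S\rangle=0$. Thus $D_T=D_\epsilon$ for every $\epsilon>0$. By right-continuity, $D_T$ is $\mathcal F_0$-measurable, and so equals $D_0=1$. ■

### A.2 Proof of Proposition II.1

Call a set $B\subset\mathcal O$ *visited* if, with positive probability, $Y_t\in B$ throughout some interval. Call such an interval a *visit*. A *manifold* is a connected, embedded, real-analytic submanifold of $\mathcal O$.

**Lemma IV.2** *Let Assumption 1 hold. Let $h$ be an analytic function on $\mathcal O$, possibly zero, whose zero set is visited. There is a visited manifold $\mathcal Z\subset\{h=0\}$ with the following properties.*

*(a) An analytic function on $\mathcal Z$ whose zero set is visited vanishes on all of $\mathcal Z$.*

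*(b) The space $\mathcal V=\{\Psi\in\mathcal H:\Psi=0\text{ on }\mathcal Z\}$ has dimension at most $L$.*

*(c) If $\Psi\in\mathcal V$ and $\nabla\Psi=0$ on $\mathcal Z$, then $\Psi=0$.*

*Proof. Step 1: choice of $\mathcal Z$.* Among the manifolds whose intersection with $\{h=0\}$ is visited, choose $\mathcal Z$ of the smallest dimension. The set $\mathcal O$ is one candidate.

Let $g$ be analytic on $\mathcal Z$ and not identically zero. We claim that $\mathcal Z\cap\{h=g=0\}$ is not visited. Cover $\mathcal Z$ by countably many charts, and take a visit to this set that lies within one chart. Let $m\ge1$ be the smallest order of a coordinate derivative of $g$ that does not vanish throughout the visit. Analyticity makes $m$ finite.

Some derivative $g^*$ of order $m-1$ then vanishes throughout the visit and has a nonzero differential on a subinterval. On that subinterval, the path stays in one component of $\{g^*=0,\ dg^*\ne0\}$. There are countably many such components, and each is a manifold of smaller dimension than $\mathcal Z$. By the choice of $\mathcal Z$, the event has probability zero. This proves the claim.

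Taking $g=h$ shows that $h=0$ on $\mathcal Z$, and (a) follows.

We can now *shrink* $\mathcal Z$. If $g$ is analytic and not identically zero, then $\{g\ne0\}$ is visited, by (a) and continuity. So is some member of any countable cover of $\{g\neq0\}$ by connected open subsets. That member has the same minimal dimension, so it satisfies (a). By analytic continuation, it defines the same space $\mathcal V$. We may therefore replace $\mathcal Z$ by it.

*Step 2: the projection of $\mathcal Z$ on $Q$ is a submersion.* Shrink $\mathcal Z$ so that the projection has constant rank. Suppose that the rank is not full. By the constant rank theorem, after further shrinking, there is a smooth function $g(Q)$ with $g=0$ and $\nabla_Qg\ne0$ on $\mathcal Z$. Along a visit,

$$0=\frac{d}{dt}g(Q_t)=\sigma_t^{-2}\,x_t'\,\nabla_Qg(Q_t)\,x_t.$$

This contradicts Assumption 1 with $G_t=\nabla_Qg(Q_t)$.

*Step 3: a basis of gradients.* Let $k$ be the largest dimension of $\{\nabla\Psi(y):\Psi\in\mathcal V\}$ over $y\in\mathcal Z$. Choose $\Psi_1,\dots,\Psi_k\in\mathcal V$ whose gradients are independent at some point. Shrink $\mathcal Z$ so that

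$$A=[\nabla\Psi_1,\dots,\nabla\Psi_k]$$

has rank $k$ everywhere and the fibers of the projection are connected. By Equation (14), $x_t'A(Y_t)=0$ along visits. Since $x_t$ is a nonzero vector in $\mathbb R^{L+1}$, we have $k\le L$.

*Step 4: the coordinates in this basis are constant.* Let $\Psi\in\mathcal V$. On $\mathcal Z$, we have $\nabla\Psi=Aw$ for a unique analytic function $w:\mathcal Z\to\mathbb R^k$.

Fix $y\in\mathcal Z$. The function $\Psi-\sum_jw_j(y)\Psi_j$ vanishes on $\mathcal Z$, and its $S$-gradient vanishes at $y$. By Step 2, every symmetric matrix is the $Q$-component of a tangent vector at $y$. Hence its $Q$-gradient also vanishes at $y$. Equation (12) then gives

$$\nabla^2\Psi=\sum_jw_j\nabla^2\Psi_j\quad\text{on }\mathcal Z. \tag{15}$$

Differentiate $\nabla\Psi=Aw$ along a tangent vector of the form $(e,0)$. By Equation (15), the Hessian terms cancel, which leaves $A\,\partial_ew=0$. Thus $w$ is constant on fibers, and we can write $w=w(Q)$.

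Along a visit, $w(Q_t)$ has finite variation, so $d(Aw)=(dA)w+A\,dw$. On the other hand, Equation (13) applied to the components of the gradients, together with Equation (15), gives

$$d(\nabla\Psi)=\nabla^2\Psi\,dS=\sum_jw_j\nabla^2\Psi_j\,dS=(dA)w.$$

Therefore $A\,dw=0$, and so $x_t'\nabla_Qw_j(Q_t)x_t=0$ for each $j$. By Assumption 1, $\nabla_Qw_j$ vanishes along visits. By (a), it vanishes on $\mathcal Z$. Hence $w$ is constant.

*Step 5: proof of (c) and (b).* Suppose that $\Psi\in\mathcal V$ is nonzero and $\nabla\Psi=0$ on $\mathcal Z$. Let $m\ge2$ be the smallest order of an $S$-derivative of $\Psi$ that does not vanish identically on $\mathcal Z$. Let $\Theta$ be any $S$-derivative of $\Psi$ of order $m-2$.

Each $\partial_i\Theta$ belongs to $\mathcal V$. By Step 4, there is a constant matrix $C$ such that $\nabla^2\Theta=AC$ on $\mathcal Z$. The Hessian is symmetric, so along a visit

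$$ACx_t=C'A'x_t=0.$$

Since $A$ has full column rank, $Cx_t=0$. Assumption 1 with $G=C'C$ gives $C=0$. Thus all $S$-derivatives of order $m$ vanish on $\mathcal Z$, a contradiction. (If $k=0$, then $\nabla^2\Theta=0$ on $\mathcal Z$ directly.) This proves (c).

Finally, for any $\Psi\in\mathcal V$, Step 4 shows that $\Psi-\sum_jw_j\Psi_j$ belongs to $\mathcal V$ and has zero gradient on $\mathcal Z$. By (c), it is zero. Hence $\dim\mathcal V=k\le L$. ■

*Part (i).* Apply Lemma IV.2 with $h=0$. If $\nu\in\mathcal K$, then $\Lambda_\nu$ vanishes along the visits to $\mathcal Z$, so $\Lambda_\nu\in\mathcal V$ by (a). The map $\nu\mapsto\Lambda_\nu$ is linear and injective. Thus $\dim\mathcal K\le L$, and Lemma IV.1 gives Equation (5).

*Part (ii).* Let $\sigma=1$, $\tau=T$, and $R_0=0$. Choose positive numbers $\theta_1,\dots,\theta_L$ that are linearly independent over the rationals, and set

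$$M_{l,t}=\exp\big(\theta_lR_t-\tfrac12\theta_l^2t\big),\qquad z_{l,t}=\frac{\theta_lM_{l,t}}{1+M_{l,t}}.$$

Let $e_0,\dots,e_L$ be the unit vectors. Since $d(1+M_l)=(1+M_l)z_l\,dR$, we have

$$\ell_t(e_l)=\tfrac12(1+M_{l,t})=\tfrac12\ell_t(0)+\tfrac12\ell_t(\theta_le_0).$$

The $L$ measures $\delta_{e_l}-\frac12\delta_0-\frac12\delta_{\theta_le_0}$ are therefore independent members of $\mathcal K$. If $\mu$ has an atom at each of these $2L+1$ points, then $\mathcal I$ has dimension at least $L$.

To check Assumption 1, write $x_t=X(R_t,t)$, and suppose that $x_t'G_tx_t=0$ on an interval. Taking quadratic variations repeatedly shows that all derivatives of $r\mapsto X(r,t)'G_tX(r,t)$ vanish at $r=R_t$. This analytic function is therefore zero. The functions $e^{\theta_lr}$ are algebraically independent, so $G_t=0$.

To check that $Q_t$ is positive definite, note that its kernel is constant for all sufficiently small $t>0$. The projection $G$ on that kernel is $\mathcal F_0$-measurable and satisfies $x_t'Gx_t=0$ for small $t$. By Assumption 1, $G=0$. Part (i) now shows that the dimension is exactly $L$.

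*Part (iii).* Under $P_0$, let $U_t=2+W_t$. Let $\tau$ be the earlier of $T$ and the exit time of $U$ from $(3/2,3)$. Set

$$\sigma_t=U_t,\qquad x_t=\Big(1,\ \frac{U_t}{U_t-1},\ \frac{U_t}{U_t+1}\Big)'.$$

These regressors are linearly independent on every interval. For $\gamma=(\gamma_1,\gamma_2,\gamma_3)'$, let $g(u)=u^{\gamma_1}(u-1)^{\gamma_2}(u+1)^{\gamma_3}$. Itô's formula gives, for $t\le\tau$,

$$\ell_t(\gamma)=\frac{g(U_t)}{g(2)}\exp\Big(-\frac12\int_0^t\frac{g''(U_s)}{g(U_s)}\,ds\Big).$$

The four functions $1$, $u$, $u-1$, and $u+1$ have $g''/g=0$ and span two dimensions. The three functions $u^{-1/2}$, $u^{3/2}$, and $u^{-1/2}(u^2-1)$ have $g''/g=3/(4u^2)$ and also span two dimensions. Seven likelihoods thus span at most four dimensions, which gives three independent members of $\mathcal K$. Take $\mu$ with atoms at these seven points. ■

### A.3 Proof of Proposition II.2

If $\mathcal K=\{0\}$, then $\mathcal I$ is a point. Otherwise, take a nonzero $\nu\in\mathcal K$. We work outside the null sets associated with the countably many $S$-derivatives of $\Lambda_\nu$.

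Fix an interval. Let $m\ge1$ be the smallest order of an $S$-derivative of $\Lambda_\nu$ that does not vanish along the path throughout this interval. Some derivative $\Psi$ of order $m-1$ vanishes on the interval and has $\nabla\Psi\ne0$ on a subinterval. By Equation (14), $\partial_1\Psi=q_t\,\partial_2\Psi$. On the subinterval, we therefore have $\partial_2\Psi\ne0$ and $q_t=\partial_1\Psi/\partial_2\Psi$. Applying Equation (13) to the numerator and the denominator gives

$$dq_t=\kappa_t(dR_t-\eta_t\,dt),\qquad \kappa_t=\frac{x_t'\nabla^2\Psi\,x_t}{\sigma_t^2\,\partial_2\Psi},\qquad \eta_t=\frac{x_t'\nabla\partial_2\Psi}{\partial_2\Psi}. \tag{16}$$

Size is not constant, so $\kappa\ne0$ on a further subinterval.

Every interval thus contains one on which size is an Itô process with nonzero volatility. The sufficient condition in Section A.1 and the continuity of $G$ imply Assumption 1. By Section A.2, $\dim\mathcal K=1$, so $\mathcal I$ is a point or a segment.

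Next, $m=1$ on every interval, almost surely. Otherwise, the zero set of $h=\Lambda_\nu^2+\|\nabla\Lambda_\nu\|^2$ would be visited, and Lemma IV.2(c) would give $\nu=0$. We may therefore take $\Psi=\Lambda_\nu$, which proves Equation (6).

Finally, wherever Equation (16) holds with $\kappa\ne0$, size has infinite variation and the covariance matrix of $(R,q)$ is singular. Each of conditions (i) and (ii) therefore forces $\mathcal K=\{0\}$. ■

### A.4 Proof of Proposition II.3

For $t>0$, Bayes' rule gives the posterior mean $E[\gamma\mid\mathcal F_t]=\nabla\Lambda_\mu(Y_t)/\Lambda_\mu(Y_t)$. Let $N_t=\Lambda_\mu(Y_t)/\ell_t(\gamma_0)$ be the density process of $P$ with respect to $P_{\gamma_0}$. By right-continuity, $N_t\to1$ as $t\downarrow0$. By Equation (13),

$$dN_t=N_t\,\frac{\alpha_t^n}{\sigma_t^2}\,\big(dR_t-f(q_t)\,dt\big). \tag{17}$$

Hence $N\equiv1$ if and only if Equation (7) holds. Lemma IV.1 gives the first claim.

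Now assume Equation (7). Suppose that, with positive probability, size is constant on an interval, which we may take to start at a fixed rational date $s>0$. On that interval,

$$\int(\gamma-\gamma_0)'x_s\;\frac{\ell_t(\gamma)}{\ell_t(\gamma_0)}\,\mu(d\gamma)=0.$$

The quadratic variation of the left side must vanish, so $\int[(\gamma-\gamma_0)'x_s]^2\ell_t\,d\mu=0$. This places $\mu$ on a line through $\gamma_0$, contrary to the hypothesis.

Size is therefore not constant on any interval, and Section A.3 gives $\dim\mathcal K\le1$. The nonzero measure $\mu-\delta_{\gamma_0}$ belongs to $\mathcal K$ and is proportional to $\mu_+-\delta_{\gamma_0}$. Since $\mu_+$ has no atom at $\gamma_0$, the measure $(1-\lambda)\delta_{\gamma_0}+\lambda\mu_+$ is nonnegative exactly when $0\le\lambda\le1$. This proves Equation (9). Each member has $N\equiv1$ and so satisfies Equation (7). ■

*Existence of the equilibrium in Equation (8).* Under the stated support condition, the right side of Equation (8) is a bounded, positive, smooth function of $(S,Q)$ on the whole space. Equation (3) becomes a stochastic differential equation with bounded, locally Lipschitz coefficients, so it has a unique strong solution. This solution satisfies Equation (7).

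With compact support, the quadratic-variation argument above does not require $Q_t$ to be positive definite. If $\mu$ is not concentrated on a line through $\gamma_0$, that argument shows that size is never locally constant. Hence $Q_t$ is positive definite for $t>0$.

### A.5 Proof of Proposition II.4

Subtracting fees and rescaling, we may assume $\gamma_0=0$, $\sigma=1$, and $R_0=0$. By Proposition II.3, every distribution in Equation (9) gives the same law for the data on each finite horizon, and hence for the whole path. Under this law, $R$ is a Brownian motion. It therefore suffices to treat a fund drawn from $\mu_+$. Let $\phi$ be the density of $\mu_+$.

Condition on the data up to date 1. Let $\tilde P$ be the law under which $\gamma\sim N(\hat\gamma_1,Q_1^{-1})$ and the later data follow Equations (1) and (8). Under $\tilde P$, the posterior density at date $T\ge1$ is proportional to $\ell_T$, so

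$$\gamma\mid\mathcal F_T\sim N(\hat\gamma_T,Q_T^{-1}). \tag{18}$$

Let $D_T=\tilde E[\phi(\gamma)\mid\mathcal F_T]$, so that $0<D_1<\infty$. The true conditional law has density $\phi(\gamma)/D_1$ with respect to $\tilde P$.

By martingale convergence, $\hat\gamma_T$ and $D_T$ have finite limits $\tilde\gamma$ and $D_\infty$ under both laws. Under the true law, $D_\infty>0$ almost surely, because $D_\infty/D_1$ is its density on $\mathcal F_\infty$.

Completing the square in the equilibrium identity $\Lambda_{\mu_+}(Y_T)=1$ gives

$$1=2\pi\,(\det Q_T)^{-1/2}\exp\big(\tfrac12\hat\gamma_T'Q_T\hat\gamma_T\big)\,D_T.$$

Here $\det Q_T=TJ_T$ and $\hat\gamma_T'Q_T\hat\gamma_T=R_T^2/T+J_T\hat b_T^2$. We obtain the exact identity

$$J_T\hat b_T^2=\log T+\log J_T-\frac{R_T^2}{T}-2\log(2\pi D_T). \tag{19}$$

Under the true law, $R_T^2/T=O(\log\log T)$ and the last term converges. Also, $J_T\ge J_1>0$ and $\hat b_T$ is bounded. Equation (19) therefore forces $J_T\to\infty$.

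Since size is bounded, $J_T\to\infty$ implies $Q_T^{-1}\to0$. By Equation (18) and $L^2$ convergence,

$$\tilde E\big[\|\gamma-\tilde\gamma\|^2\mid\mathcal F_\infty\big]=\lim_{T\to\infty}\operatorname{tr}Q_T^{-1}.$$

Thus $\tilde\gamma=\gamma$ on $\{J_\infty=\infty\}$, and in particular almost surely under the true law. It follows that $\hat b_T\to b>0$, so $\log J_T=o(J_T\hat b_T^2)$. Equation (19) now gives

$$\frac{t_T}{\sqrt{\log T}}\to1,\qquad \frac{J_T}{\log T}\to\frac1{b^2}.$$

It remains to prove the limit law. Under $\tilde P$, the variable $\zeta_T=\sqrt{J_T}(\hat b_T-b)$ is standard normal and independent of $\mathcal F_T$. We have shown that $\phi(\gamma)=\phi(\tilde\gamma)\mathbf 1\{J_\infty=\infty\}$, $\tilde P$-almost surely. Hence $\phi(\gamma)$ is $\mathcal F_\infty$-measurable, and $D_T\to\phi(\gamma)$ in $L^1(\tilde P)$. For every bounded measurable function $g$,

$$E[g(\zeta_T)\mid\mathcal F_1]=\frac{\tilde E[g(\zeta_T)D_T]}{D_1}+o(1)=\tilde E[g(\zeta_T)]+o(1).$$

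So $\zeta_T\Rightarrow N(0,1)$ under the true law. Slutsky's lemma gives Equation (11). ■

### A.6 Proofs for the Extensions

*Proof of Proposition II.5.* (i) Every member of $\mathcal I$ satisfies the weaker conditions. Conversely, take any joint law that satisfies them and has data law $P$. Conditional on almost every $\gamma$, the process $x$ is the same function of $R$ as under $P$, and $W$ remains a Brownian motion. Thus $R$ solves Equation (2) with a bounded nonanticipating drift. By Girsanov's theorem, its conditional law is $\ell_T(\gamma)\cdot P_0$. The distribution of $\gamma$ therefore lies in $\mathcal I$.

(ii) Let $B$ be an independent Bernoulli variable with mean $\lambda$. If $B=1$, set $\gamma^*=\gamma$ and $\varepsilon^*_{t+1}=\varepsilon_{t+1}$. If $B=0$, set $\gamma^*=\gamma_0$ and $\varepsilon^*_{t+1}=r_{t+1}-f(q_t)$. The data are unchanged, the regression holds, and $E[\varepsilon^*_{t+1}\mid B,\gamma^*,\mathcal F_t]=0$ in both cases. ■

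*Proof of Proposition II.6.* We may assume $\mathcal S<\infty$. Under $P$, the drift of $R$ in the observed filtration is $f(q_t)+\alpha^n_t$. Equation (17) then gives $E[\log N_T]=\mathcal S/2$. The Kullback-Leibler divergence of $P^{\otimes n}$ from $P_{\gamma_0}^{\otimes n}$ is thus $n\mathcal S/2$. By Pinsker's inequality, their total variation distance is at most $\frac12\sqrt{n\mathcal S}$. ■

*Proof of Proposition II.7.* The distributions on $\Gamma$ form a compact metrizable space under weak convergence. On this space, $\log\Lambda_{\mu'}(S_T,Q_T)$ is continuous in $\mu'$. Its absolute value is bounded by a constant times $\|S_T\|+\|Q_T\|$. The uniform law of large numbers applies, so every limit point of $\hat\mu_n$ maximizes $E[\log\Lambda_{\mu'}(Y_T)]$.

The shortfall of this criterion from its value at $\mu$ is the Kullback-Leibler divergence of $P$ from $\Lambda_{\mu'}(Y_T)\cdot P_0$. The maximizers are therefore the distributions on $\Gamma$ that generate $P$, and these belong to $\mathcal I$. ■
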